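# A SHORT PROOF OF THE PAN–TANG BOUNDS ON SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Pan and Tang proved that a QR factorization whose leading $k\times k$ block is pivoted, possibly up to a relaxation factor, estimates the $k$th and $(k+1)$th singular values. We prove their theorem in full from one elementary inequality, obtained by discarding $k-1$ entries of a vector. The only other tools are the Cauchy–Schwarz inequality and the min–max principle. The proof uses no inverse, no determinant, no exchange of columns between the blocks, and no rank assumption. For the trailing block it yields, at no extra cost, the smaller constant of Gu and Eisenstat.

*AMS subject classification:* 65F25, 15A18, 15A23, 15A42.

*Key words:* Rank-revealing QR factorization, pivoted block, singular values, min–max principle.

## 1 Introduction.

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1(A)\ge\cdots\ge\sigma_n(A)$, and let $1\le k<n$. Pan and Tang [9] studied factorizations

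$$
A=QR=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\tag{1.1}
$$

where $Q^TQ=I$, $R$ is $n\times n$ upper triangular, and $R_{11}$ is $k\times k$. They call $R_{11}$ a *pivoted block* if each of the first $k$ columns, when moved to position $k$, passes the usual column pivoting test there. Their main theorem [9, Theorem 3.1] states that in this case

$$
\sigma_{\min}(R_{11})\approx\sigma_k(A),\qquad \sigma_{\max}(R_{22})\approx\sigma_{k+1}(A),
$$

within the factors $\sqrt{k(n-k+1)}$ and $\sqrt{(k+1)(n-k)}$. It also gives estimates by two quantities called pivoted magnitudes, and it allows a relaxed test.

The original proof rests on an estimate of Stewart [10] and Chan [1] and on two further lemmas, close to results of Chandrasekaran and Ipsen [2]. Its main step transfers the hypothesis to a block of order $k+1$. An extremal column is moved through that block by two interchanges, each followed by a retriangularization, while a determinant is tracked.

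A second route is due to Gu and Eisenstat [6, Lemma 3.1 and Theorem 3.2], who bound all the singular values when $R_{11}$ is nonsingular. They express the effect of an exchange on $\det R_{11}$ through $R_{11}^{-1}$, construct two scaled block factorizations, and apply the inequality for singular values of a product. To recover the whole theorem of [9] from this, one must also translate the hypothesis, supply the estimate of Stewart and Chan, and treat singular $R_{11}$. Related maximum volume arguments appear in [3, 4, 8].

In this paper we estimate $\|Ax\|$ directly, using only the triangular matrices that already occur in the hypothesis. Each of them controls one coordinate of $x$, and we add the $k$ resulting inequalities. No further matrix has to be built, factored or inverted. The bounds are known, and our contribution is the proof.

Section 2 gives the notation and the basic inequality, and Section 3 proves the theorem. Sections 4 and 5 are not needed for that proof. They treat the other singular values and the sharpness of a constant. Section 6 says what the argument owes to earlier ones.

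## 2 Pivoted magnitudes and trailing blocks.

We write $\|\cdot\|$ for the Euclidean norm, and we split $x\in\mathbb R^n$ as $x=(y,z)$ with $y\in\mathbb R^k$ and $z\in\mathbb R^{n-k}$. We use the min–max principle of Courant and Fischer [7] in the following form.

- If $\|Ax\|\ge c\|x\|$ on a subspace of dimension at least $j$, then $\sigma_j(A)\ge c$.
- If $\|Ax\|\le c\|x\|$ on a subspace of dimension at least $n-j+1$, then $\sigma_j(A)\le c$.

The subspaces $z=0$ and $R_{11}y+R_{12}z=0$ give the familiar bounds

$$
\sigma_{\min}(R_{11})\le\sigma_k(A),\qquad \sigma_{k+1}(A)\le\sigma_{\max}(R_{22}).\tag{2.1}
$$

For $l=1,\dots,k$, let $\Pi_{l,k}$ interchange columns $l$ and $k$. Choose an orthogonal $k\times k$ matrix $G_l$ such that

$$
R^{(l)}=\operatorname{diag}(G_l,I)\,R\,\Pi_{l,k}
$$

is upper triangular. As in [9], this leaves $R_{22}$ unchanged. Denote the trailing block of $R^{(l)}$ of order $n-k+1$ by

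$$
M_l=\begin{pmatrix}\alpha_l&g_l^T\\0&R_{22}\end{pmatrix},
$$

with signs chosen so that $\alpha_l\ge0$. In [9] this block is called $\bar R_{22}^{(l)}$.

**Definition 2.1.** *The pivoted magnitude $\eta(M)$ of a matrix $M$ is its largest column norm. The reverse pivoted magnitude $\tau(M)$ is the least modulus of the last diagonal entry of the triangular factor, over all choices of the column placed last. We abbreviate*

$$
\eta=\eta(R_{22}),\qquad \tau=\tau(R_{11})=\min_l\alpha_l .
$$

If $M$ has $p$ columns, the Cauchy–Schwarz inequality gives

$$
\eta(M)\le\sigma_{\max}(M)\le\sqrt p\,\eta(M).\tag{2.2}
$$

**Lemma 2.1.** *For $l=1,\dots,k$ and every $x=(y,z)$,*

$$
\|Ax\|^2\ \ge\ \|M_l(y_l,z)\|^2=(\alpha_ly_l+g_l^Tz)^2+\|R_{22}z\|^2.\tag{2.3}
$$

*For each $l$, equality holds on a subspace of dimension at least $n-k+1$.*

**Proof.** The vector $R^{(l)}\Pi_{l,k}x$ has norm $\|Ax\|$, and its last $n-k+1$ entries are $M_l(y_l,z)$. Discard the first $k-1$ entries. Nothing is lost on the subspace where they vanish. $\square$

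## 3 Pivoted blocks.

**Definition 3.1** ([9]). *Let $0<f\le1$. The block $R_{11}$ is $f$-pivoted if*

$$
\eta(M_l)\le\alpha_l/f,\qquad l=1,\dots,k.\tag{3.1}
$$

*It is pivoted if this holds with $f=1$.*

Put

$$
c_1=\frac{\sqrt{k(n-k+1)}}{f},\qquad c_2=\frac{\sqrt{(k+1)(n-k)}}{f},\qquad q=\sqrt{1+\frac{k(n-k)}{f^2}}\le c_2 .
$$

**Theorem 3.1** (Pan and Tang). *If $R_{11}$ in (1.1) is $f$-pivoted, then*

$$
\sigma_{\min}(R_{11})\le\sigma_k(A)\le c_1\sigma_{\min}(R_{11}),\qquad \tau/\sqrt k\le\sigma_k(A)\le c_1\tau,\tag{3.2}
$$

*and*

$$
\sigma_{\max}(R_{22})/c_2\le\sigma_{k+1}(A)\le\sigma_{\max}(R_{22}),\qquad \eta/c_2\le\sigma_{k+1}(A)\le\sqrt{n-k}\,\eta.\tag{3.3}
$$

(The second display of [9, Theorem 3.1] prints $\sqrt{(n-k)(k+1)}$ where its reciprocal is meant; compare (2.5) there.)

**Proof.** On the subspace where (2.3) is an equality, (2.2) and (3.1) give $\|Ax\|\le\sqrt{n-k+1}\,(\alpha_l/f)\|x\|$. Choosing $l$ with $\alpha_l=\tau$, we get $\sigma_k(A)\le c_1\tau/\sqrt k$. With $z=0$, (2.3) gives $\tau|y_l|\le\|R_{11}y\|$ for every $l$, and adding the squares gives $\tau\|y\|\le\sqrt k\,\|R_{11}y\|$. Together with (2.1),

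$$
\tau/\sqrt k\le\sigma_{\min}(R_{11})\le\sigma_k(A)\le c_1\tau/\sqrt k ,
$$

which implies (3.2).

Next let $v\in\mathbb R^{n-k}$ be a unit vector and put $\beta=\|R_{22}v\|$. We claim that

$$
\beta\|x\|\le q\|Ax\|\qquad\text{for all } x=(y,tv),\quad y\in\mathbb R^k,\ t\in\mathbb R.\tag{3.4}
$$

We may assume $\beta>0$, so that every $\alpha_l>0$ by (3.1). Put $\gamma_l=g_l^Tv$. Then

$$
\alpha_l\beta|y_l|=\bigl|\beta(\alpha_ly_l+\gamma_lt)-\gamma_l(\beta t)\bigr|
\le\sqrt{\beta^2+\gamma_l^2}\;\|Ax\|
\le\frac{\sqrt{n-k}}{f}\,\alpha_l\|Ax\|.\tag{3.5}
$$

The first inequality is Cauchy–Schwarz followed by (2.3). The second is (2.2) and (3.1) for the last $n-k$ columns of $M_l$, since $\beta^2+\gamma_l^2=\|M_l(0,v)\|^2$. Cancel $\alpha_l$, square, and sum over $l$. Adding $\beta^2t^2\le\|Ax\|^2$, which also follows from (2.3), proves (3.4).

Now choose $v$ with $\beta=\sigma_{\max}(R_{22})$. The vectors in (3.4) form a subspace of dimension $k+1$, so

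$$
\sigma_{\max}(R_{22})\le q\,\sigma_{k+1}(A).\tag{3.6}
$$

Since $q\le c_2$, this gives (3.3) by (2.1) and (2.2). $\square$

Pan and Tang also give a dual form of the hypothesis [9, Theorem 3.2]. It too can be read off from (2.3).

**Definition 3.2** ([9]). *For $j=1,\dots,n-k$, let $B_j$ consist of columns $1,\dots,k$ and $k+j$ of $A$. The block $R_{22}$ is reverse $f$-pivoted if $\tau(B_j)\ge f\|R_{22}e_j\|$ for every $j$.*

**Theorem 3.2.** *Let $A$ have full column rank. Then $R_{11}$ is $f$-pivoted exactly when $R_{22}$ is reverse $f$-pivoted.*

**Proof.** Put $\beta=\|R_{22}e_j\|>0$ and $\gamma_l=g_l^Te_j$. The number $\tau(B_j)$ is the least distance from a column of $B_j$ to the span of the others. For the last column this distance is $\beta\ge f\beta$. For column $l\le k$ it is the minimum of $\|Ax\|$ over $x=(y,te_j)$ with $y_l=1$. Since the leading block of $R^{(l)}$ of order $k-1$ is nonsingular, the other entries of $y$ can be chosen to give equality in (2.3). The squared distance is therefore

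$$
\min_t\,\bigl[(\alpha_l+\gamma_lt)^2+\beta^2t^2\bigr]=\frac{\alpha_l^2\beta^2}{\beta^2+\gamma_l^2}.
$$

This is at least $f^2\beta^2$ exactly when $\sqrt{\beta^2+\gamma_l^2}\le\alpha_l/f$. Taken over all $l$ and $j$, these conditions are (3.1). $\square$

The rank assumption in Theorem 3.2 cannot simply be dropped. For $A=\left(\begin{smallmatrix}1&10\\0&0\end{smallmatrix}\right)$ and $k=f=1$, the block $R_{22}$ is reverse pivoted but $R_{11}$ is not pivoted.

## 4 The other singular values.

Lemma 2.1 also gives the singular value bounds of Gu and Eisenstat [6, Theorem 3.2]. Their parameter $f$ is the reciprocal of ours.

**Theorem 4.1.** *Let $R_{11}$ be $f$-pivoted. Then*

$$
\sigma_j(R_{22})\le q\,\sigma_{k+j}(A),\qquad j=1,\dots,n-k.
$$

*If $R_{11}$ is also nonsingular, then*

$$
\sigma_i(A)\le q\,\sigma_i(R_{11}),\qquad i=1,\dots,k.
$$

**Proof.** Let $V$ be the span of the first $j$ right singular vectors of $R_{22}$. By (3.4), $\sigma_j(R_{22})\|x\|\le q\|Ax\|$ on $\mathbb R^k\times V$. This proves the first assertion.

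For the second, let $U$ be the span of the last $k-i+1$ right singular vectors of $R_{11}$. The vectors $x$ with $R_{11}y+R_{12}z\in R_{11}U$ form a subspace of dimension $n-i+1$. For such an $x$, write

$$
R_{11}y+R_{12}z=tR_{11}u,\qquad u\in U,\quad\|u\|=1,
$$

and put $s=\|R_{11}u\|\le\sigma_i(R_{11})$. Applying the last row of $G_l$ gives $\alpha_ly_l+g_l^Tz=t\alpha_lu_l$. Also $\alpha_l|u_l|\le s$, by (2.3) for the vector $(u,0)$. Hence

$$
\alpha_l^2u_l^2\|Ax\|^2=\alpha_l^2u_l^2\bigl(t^2s^2+\|R_{22}z\|^2\bigr)\le s^2\|M_l(y_l,z)\|^2 .
$$

By (2.2) and (3.1), $\|M_l(y_l,z)\|\le\alpha_l\bigl(|y_l|+\sqrt{n-k}\,\|z\|/f\bigr)$. Since $\alpha_l>0$, we obtain

$$
|u_l|\,\|Ax\|\le s\bigl(|y_l|+\sqrt{n-k}\,\|z\|/f\bigr).
$$

Taking the Euclidean norm over $l$ gives

$$
\|Ax\|\le s\bigl(\|y\|+\sqrt{k(n-k)}\,\|z\|/f\bigr)\le q\,\sigma_i(R_{11})\|x\|,
$$

and the min–max principle finishes the proof. $\square$

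## 5 An example.

Damle, Glas, Townsend and Yu [3] point out that bounds of this kind cannot be improved in order of magnitude. The following example shows that the constant in (3.6) cannot be lowered for any $k$, $n$ and $f$.

**Example 5.1.** Take $\theta,\varepsilon>0$ with $\theta^2+\varepsilon^2=1/f^2$, and let $A=R$ with $R_{11}=I$. Let every entry of $R_{12}$ be $\theta$. Let every entry in the first row of $R_{22}$ be $\varepsilon$, and let its other rows vanish.

Here $\alpha_l=1$ and the last $n-k$ columns of $M_l$ have norm $1/f$, so $R_{11}$ is $f$-pivoted. Consider the subspace $y=-R_{12}z$, of dimension $n-k$, and write $\zeta=\sum_jz_j$. On this subspace

$$
\|Ax\|=\varepsilon|\zeta|,\qquad \|x\|^2\ge\Bigl(k\theta^2+\frac1{n-k}\Bigr)\zeta^2 .
$$

Since $A$ has rank $k+1$ and $\sigma_{\max}(R_{22})=\varepsilon\sqrt{n-k}$, it follows that

$$
\frac{\sigma_{\max}(R_{22})}{\sigma_{k+1}(A)}\ge\sqrt{1+k(n-k)\theta^2}.
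$$

The right side tends to $q$ as $\varepsilon\to0$.

## 6 Concluding remarks.

Several ingredients have earlier counterparts. Our bound on $\sigma_k(A)$ follows the reasoning of [2] and [9, Lemma 2.2], with the required half of the estimate of Stewart and Chan appearing as the case $z=0$ of (2.3). The Cauchy–Schwarz step in (3.5) expresses the same fact of plane geometry as the $2\times2$ determinant identity in [9]. For nonsingular $R_{11}$, the right side of (2.3) is a squared least squares residual, and Grigori and Xue [5] also view the pivoting test through such residuals. The constant $q$ is due to Gu and Eisenstat [6].

The simplification comes from applying the pivoting test to the coordinates of an arbitrary vector. This removes the block of order $k+1$, its extremal columns and its retriangularizations, which [9] needs. It also removes the inverse, the exchange formula and the auxiliary factorizations, which [6] needs. Because $v$ in (3.4) is arbitrary, the single line (3.5) controls every singular value of $R_{22}$.
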